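\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem*{rema}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bt}{\tilde b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Sample Size of On-line Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.}
A learner is given $n$ hypotheses and a stream of labeled examples. The best
hypothesis has an unknown accuracy $1/2+\gamma_0$, and with probability
$1-\delta$ the learner must find one of accuracy at least
$1/2+(1-\eps)\gamma_0$. Domingo, Gavald\`a and Watanabe studied this problem
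for $\eps=1/2$. We determine the number of examples it requires up to a factor
$1+o(1)$ as $\gamma_0\to0$, for every fixed $\eps$ and uniformly in $n$ and
$\delta$. We give a new algorithm, which handicaps each hypothesis according to
its correlations with the others, and a matching lower bound for all
algorithms. The method also gives the exact first-order sample size of batch
selection with additive error $\Delta$. For $\ln n\le9\ln(1/\delta)$ it is
$(\frac23\ln n+2\ln\frac1\delta)/\Delta^2$, and choosing the empirically best
hypothesis does not in general attain it.

\section{Introduction and Motivation}

When a data set is too large to scan, the cost of learning from it depends on
how many examples are drawn. A basic task of this kind is to choose a good
predictor from a list of $n$ simple ones, as a boosting algorithm does in each
round. Even the best predictor on the list may beat random guessing by only a
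small margin $\gamma_0$. This margin is unknown, so the learner has to decide
from the examples themselves when it has seen enough.

Domingo, Gavald\`a and Watanabe~\cite{DGW98} proposed Adaptive Selection for
this task. Their main result states that, with probability $1-\delta$, it finds
a hypothesis of margin at least $\gamma_0/2$, and that with the same probability
it stops within $32\ln(3n/\delta)/\gamma_0^2$ examples. The proof applies a
fixed-time tail bound at a stopping time, and the statement needs a correction
for very small $\gamma_0$. A term of order $\gamma_0^{-2}\ln\ln(1/\gamma_0)$ is
unavoidable, a phenomenon going back to Farrell~\cite{Far64}. In later work the
same authors allow any relative error $\eps$ and take a union bound over
time~\cite{DGW02}. Testing only on a geometric grid of times, as Mnih,
Szepesv\'ari and Audibert do~\cite{MSA08}, gives the right order
$\gamma_0^{-2}(\ln(n/\delta)+\ln\ln(1/\gamma_0))$ for fixed $\eps$. What remains
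is to find the actual number of examples.

For related selection problems, exact constants are known when only one
parameter grows. Degenne and Koolen~\cite{DK19} and Garivier and
Kaufmann~\cite{GK21} let $\delta\to0$ on a fixed instance, so that the cost of
$n$ disappears. In that limit Jourdan and Degenne~\cite{JD22} treat relative
error in linear bandits, and show that returning the empirically best answer
can be suboptimal. Jacobovic and Zuk~\cite{JZ17} fix the confidence and let the
number of independent Gaussian populations grow. Selection rules that depend on
the covariance matrix appear in Joo's work on minimax regret~\cite{Joo25}.
Recent results that let all parameters vary, on best-arm
identification~\cite{AKL26,YZZ26} and on agnostic learning~\cite{MQZ26}, hold
up to constant factors.

We obtain the exact first-order answer with all parameters varying together and
with arbitrary dependence among the hypotheses. Put $a=\ln n$,
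$b=\ln(1/\delta)$, $c=\ln\ln(1/\gamma_0)$ and $r=1-\eps$. In the worst case,
the number of examples necessary and sufficient for stopping with probability
$1-\eta$ is $1+o(1)$ times
\begin{equation}\label{eq:tstar}
t^*(\gamma_0,\eta)=\frac1{2\gamma_0^2}
\Bigl(\max\bigl\{\Psi(a,b),\sqrt{a+b+c}\,\bigr\}+\sqrt{\ln(1/\eta)}\Bigr)^2,
\end{equation}
where
\begin{equation}\label{eq:psi}
\Psi(a,b)=\max_{\alpha_0,\alpha_1,\ldots\in[0,1]}\ \sum_{s\ge0}r^s
\Bigl(\sqrt{a(1-\alpha_s^2)}
+\sqrt{b(\alpha_s^2+2r\alpha_s\alpha_{s+1}+r^2)}\Bigr).
\end{equation}
The precise statements are Theorems~\ref{th:rel}, \ref{th:time}
and~\ref{th:lower}. The setting of~\cite{DGW98} is $\eps=1/2$, $\eta=\delta$.
There, if $c\le3(a+b)$, the constant 32 is replaced by an optimal one between 2
and 8 that depends on $a/b$. For example, $t^*=2(\sqrt a+\sqrt b)^2/\gamma_0^2$
when $a\ge24b$.

A careful use of Hoeffding's inequality and the union bound gives
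$(\sqrt{a+b}+r\sqrt b)/\eps$ in place of $\Psi$, and this is always strictly
larger. The union bound is tight when the best hypothesis is strongly
anticorrelated with the common part of a large family of bad ones. But a
hypothesis in such a position can be recognized from the correlations, which
are cheap to estimate, and it can then be favored. Our main task is to show
that suitable handicaps exist for every correlation matrix. For this we prove
an inequality on mutual information in Gaussian noise (Lemma~\ref{le:key}).

Our results concern sample size as $\gamma_0\to0$. We have not optimized
lower-order terms, and we make no claim about running time or performance in
practice.

Section~2 fixes notation and quotes three known tools. Section~3 presents the
algorithm and proves its guarantees. Section~4 proves the lower bound, compares
the result with earlier ones, and treats batch selection.

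\section{Preliminaries}

Let $h_1,\ldots,h_n$ be the hypotheses, $n\ge2$. An example determines a
\emph{pattern} $X\in\{-1,1\}^n$, with $X_i=1$ when $h_i$ is correct. An
algorithm, possibly randomized, reads independent patterns from an unknown
distribution $P$. It stops after $T$ of them and outputs a hypothesis. Every $P$
can occur: let the $h_i$ be the coordinate functions on $\{-1,1\}^n$, let the
label be an independent uniform sign, and let the instance be $X$ times the
label. In this case the example carries no information beyond its pattern.

Write $\mu_i=\E X_i$, so that $h_i$ has accuracy $(1+\mu_i)/2$ and
$\max_i\mu_i=2\gamma_0$. We fix $\eps\in(0,1)$, assume $0<\delta\le1/4$, and
keep the notation $a,b,c,r$ of the introduction. Call $h_i$ \emph{bad} if
$\mu_i<2r\gamma_0$. An algorithm is \emph{reliable} if, for every $P$ with
$\gamma_0>0$, it outputs a bad hypothesis with probability at most $\delta$.

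\begin{theo}[Hoeffding~\cite{Hoe63}]\label{th:hoef}
If $S$ is a sum of $t$ independent $\pm1$ variables and $x\ge0$, then each of
the events $S-\E S>x\sqrt t$ and $S-\E S<-x\sqrt t$ has probability at most
$e^{-x^2/2}$.
\end{theo}

For a random vector $N\in\mathbb R^n$, let $\D(N)$ be the relative entropy of
its law with respect to the standard Gaussian law. Let $\D(N\mid J)$ be the
same quantity for the conditional law given a discrete variable $J$, and write
$\MI$ for mutual information. We use the elementary identities
\begin{equation}\label{eq:ident}
\E\,\D(N\mid J)=\D(N)+\MI(J;N),\qquad
\D(N+y)=\D(N)+\ip y{\E N}+|y|^2/2 ,
\end{equation}
and the inequality $\E f(N)\le\D(N)+\ln\E e^{f(W)}$ for standard Gaussian $W$.

\begin{theo}[F\"ollmer~\cite{Fol85}, Lehec~\cite{Leh13}]\label{th:foll}
If $\D(N)<\infty$, there is a pair $(W,U)$ of square-integrable vectors such
that $W$ is standard Gaussian, $W+U$ has the law of $N$, and
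$\D(W+kU)\le k^2\D(N)$ for every real $k$.
\end{theo}

\begin{rema}
Theorem~2 and Lemma~10 of~\cite{Leh13} give a Brownian motion $B$ and an
adapted process $u$ such that $B_1+\int_0^1u$ has the law of $N$ and
$\E\int_0^1|u|^2=2\D(N)$. Take $W=B_1$ and $U=\int_0^1u$, and apply
Proposition~1 of~\cite{Leh13} to the drift $ku$.
\end{rema}

Let $V$ be a random unit vector with finitely many values, and let $W$ be an
independent standard Gaussian vector. For $\lambda>0$ define
$\alpha_V(\lambda)\ge0$ by
\[
\MI(V;\lambda V+W)=\lambda^2\bigl(1-\alpha_V(\lambda)^2\bigr)/2 .
\]

\begin{theo}[Guo, Shamai and Verd\'u~\cite{GSV05}]\label{th:gsv}
The derivative of $\MI(V;\lambda V+W)$ with respect to $\lambda^2$ is
$\frac12\E|V-\E[V\mid\lambda V+W]|^2$, which is nonincreasing in $\lambda$.
Consequently $\alpha_V(\lambda)$ is well defined, lies in $[0,1]$, and is
nondecreasing in $\lambda$.
\end{theo}

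\section{An On-line Selection Algorithm and Its Analysis}

In this section the constants in $O(\cdot)$ depend only on $\eps$.

\subsection{Handicap Selection Algorithm}

The function $\Psi$ sets the main parameter of the algorithm, so we first
record its properties. For $k>0$ let
\begin{align*}
\Phi_k(a,b)&=\max_{0\le\alpha\le1}
\Bigl(\sqrt{a(1-\alpha^2)}+\sqrt{b(k\alpha^2+r^2)}\Bigr)\\
&=\begin{cases}
\sqrt{(k+r^2)(b+a/k)}&\text{if }r^2a\le k^2b,\\
\sqrt a+r\sqrt b&\text{otherwise.}
\end{cases}
\end{align*}

\begin{lemm}\label{le:psi}
\begin{itemize}
\item[(i)] $\sqrt{a+b}\le\eps\Psi(a,b)\le\sqrt{a+b}+r\sqrt b$. The second
inequality is strict if $a,b>0$.
\item[(ii)] $\eps|\Psi(a,b)-\Psi(a',b')|\le|\sqrt a-\sqrt{a'}|+2|\sqrt b-\sqrt{b'}|$.
\item[(iii)] $\Phi_{1+2r}(a,b)\le\eps\Psi(a,b)\le\Phi_{1+2\sqrt r}(a,b)$.
\end{itemize}
\end{lemm}

\begin{proof}
Constant sequences give both lower bounds, and (ii) holds term by term. Each
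bracket in (\ref{eq:psi}) is at most
$\sqrt{a(1-\alpha_s^2)}+(\alpha_s+r)\sqrt b\le\sqrt{a+b}+r\sqrt b$. For $a,b>0$,
equality forces $\alpha_s^2=b/(a+b)$ and $\alpha_{s+1}=1$, which cannot hold for
both $s=0$ and $s=1$. The maximum is attained by compactness, so (i) follows.
For the upper bound in (iii), use
$2r\alpha_s\alpha_{s+1}\le r^{1/2}\alpha_s^2+r^{3/2}\alpha_{s+1}^2$, apply
Jensen's inequality with weights $\eps r^s$, and take
$\alpha^2=\sum_s\eps r^s\alpha_s^2$.
\end{proof}

The algorithm has a small tuning constant $\zeta>0$. Let $K$ be the least
integer with $r^K\le\zeta$, and put
\[
L=a+b+\zeta^{-2},\qquad \bt=b+\sqrt\zeta\,L,\qquad
M=\frac{\sqrt2\,\Psi(a,\bt)}{1-r^K},\qquad t_0=\lceil L/\zeta^8\rceil,
\]
\[
t_k=\lceil(1+\zeta)^kt_0\rceil,\qquad
B_k=\frac{\sqrt{2(a+\bt+(1+\zeta)\ln k)}}{1-\zeta}\qquad(k\ge1).
\]
Lemma~\ref{le:mult} below supplies numbers
$\kappa_0,\ldots,\kappa_{K-1}\in(0,(2\bt)^{1/2}/r]$ that depend only on
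$a,\bt,r,K$. Given a positive semidefinite $n\times n$ matrix $\Sigma$ with unit
diagonal, let $G\sim N(0,\Sigma)$. Set $\theta^{(0)}_j=M$ for all $j$, and for
$0\le s<K$ set
\begin{equation}\label{eq:rec}
\theta^{(s+1)}_j=-\frac1{r\kappa_s}\Bigl(\bt+\ln\E\exp\bigl(\kappa_s
[\max_i(G_i-\theta^{(s)}_i)-rG_j]\bigr)\Bigr).
\end{equation}
The \emph{handicap} of $h_j$ is $\theta_j=\min_{0\le s<K}\theta_j^{(s)}$. In
particular $\theta_j\le M$. We call the following algorithm Handicap Selection.

\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>$\HS(\delta,\zeta)$\\
\>\>draw $t_0$ patterns, and let $\Sigma$ be the average of $XX^{\top}$ over them;\\
\>\>compute $\theta_1,\ldots,\theta_n$ from $\Sigma$, and discard these patterns;\\
\>\>{\bf for} $k=1,2,\ldots$ {\bf do}\\
\>\>\>extend the current sample to $t_k$ patterns;\\
\>\>\>$Y\leftarrow(\text{sum of these patterns})/\sqrt{t_k}$;\\
\>\>\>{\bf if} $\max_iY_i>B_k$ and $\max_i(Y_i-\theta_i)>0$ {\bf then} exit the loop;\\
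\>\>{\bf end-for}\\
\>\>output an $h_i$ that maximizes $Y_i-\theta_i$;
\end{tabbing}

For $t$ fresh patterns with sum $S$, write $Z(t)=(S-\E S)/\sqrt t$. The
handicaps are designed so that, for each fixed $j$, the vector $z=Z(t)$ is
likely to satisfy
\begin{equation}\label{eq:star}
\max_i(z_i-\theta_i)\le r(z_j-\theta_j).
\end{equation}
We treat reliability first and sample size afterwards.

\begin{theo}\label{th:rel}
If $\zeta$ is small enough in terms of $\eps$, then $\HS(\delta,\zeta)$ is
reliable for all $n$ and $\delta$. It halts almost surely whenever $\gamma_0>0$.
\end{theo}

\begin{proof}
Let $h_j$ be a best hypothesis and put $x_k=\mu_j\sqrt{t_k}/B_k$. Since
$\bt\ge\zeta^{-3/2}$, we have $B_{k+1}^2/B_k^2\le1+\zeta^{3/2}$, and hence
$x_{k+1}\ge(1+\zeta/4)x_k$. In particular $x_k\to\infty$, and almost sure halting
follows from the law of large numbers. Let $k_1$ and $k_2$ be the first indices
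with $x_k\ge\zeta$ and $x_k\ge1/\zeta$, respectively. Then
$k_2-k_1+1\le\zeta^{-2}$. We exclude four events.
\begin{enumerate}
\item Some entry of $\Sigma$ differs from that of $\E XX^\top$ by more than
$\zeta^3$. This has probability at most $2n^2e^{-L/(2\zeta^2)}$.
\item $Z_i(t_k)>(1-\zeta)B_k$ for some $i$ and $k$. This has probability at most
$\sum_ke^{-\bt}k^{-1-\zeta}\le(1+1/\zeta)e^{-\bt}$.
\item $Z_j(t_{k_2})<-B_{k_2}$. This has probability at most $e^{-\bt}$.
\item Event 1 does not occur, but $Z(t_k)$ violates (\ref{eq:star}) for some
$k\in[k_1,k_2]$. This has probability at most
$\zeta^{-2}Ke^{-\bt+O(\zeta L)}$.
\end{enumerate}
The first three estimates come from Theorem~\ref{th:hoef}, and the fourth from
Lemma~\ref{le:transfer} below. We have $e^{-\bt}=\delta e^{-\sqrt\zeta L}$,
$\sqrt\zeta L\ge\zeta^{-3/2}$ and $K=O(\ln(1/\zeta))$. So each of the four
probabilities is at most $\delta/4$ for small $\zeta$.

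Suppose none of the events occurs. For $k<k_1$ every $Y_i$ is below $B_k$, so
the algorithm continues. At $k_2$ we have
$Y_j\ge(1/\zeta-1)B_{k_2}>\max\{B_{k_2},M\}$, because $M\le2B_k/\eps$ by
Lemma~\ref{le:psi}(i). Thus the algorithm stops at some $k\in[k_1,k_2]$, where
(\ref{eq:star}) holds. If its output $h_i$ were bad, then adding
$\mu_i\sqrt{t_k}<r\mu_j\sqrt{t_k}$ to (\ref{eq:star}) would give
\[
Y_i-\theta_i<r(Y_j-\theta_j)\le r(Y_i-\theta_i).
\]
This is impossible, as $Y_i-\theta_i>0$.
\end{proof}

\begin{lemm}\label{le:transfer}
Let $\zeta$ be small. Suppose that every entry of $\Sigma$ is within $\zeta^3$
of that of $\E XX^\top$. Then for each $j$ and each $t\ge t_0$, the vector
$Z(t)$ violates (\ref{eq:star}) with probability at most $Ke^{-\bt+O(\zeta L)}$.
\end{lemm}

\begin{proof}
For $s<K$ let $f_s(z)=\max_i(z_i-\theta_i^{(s)})-r(z_j-\theta_j^{(s+1)})$. By
(\ref{eq:rec}), $\E e^{\kappa_sf_s(G)}=e^{-\bt}$. Theorem~\ref{th:close} below
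gives $\theta_j^{(K)}\ge M$, so $\theta_j\le\theta_j^{(s+1)}$ for all $s<K$.
Hence (\ref{eq:star}) holds whenever $f_s(z)\le0$ for all $s<K$. It suffices to
show that $\Pr\{f_s(Z(t))>0\}\le e^{-\bt+O(\zeta L)}$ for each $s$.

We use Lindeberg's replacement method with a smoothed maximum, as
in~\cite{Cha05}, but keep track of relative errors. Put $\nu=\kappa_s/\zeta$ and
\[
F(z)=\Bigl(\sum_i\exp\bigl(\nu[z_i-\theta_i^{(s)}-r(z_j-\theta_j^{(s+1)})]\bigr)\Bigr)^{\zeta}.
\]
Then $F$ is convex and $e^{\kappa_sf_s}\le F\le n^\zeta e^{\kappa_sf_s}$. Also
$\nu^2=O(L/\zeta^2)$ and $\nu/\sqrt t=O(\zeta^3)$.

Let $\|\cdot\|_1$ be the sum of the absolute values of the entries of a tensor.
The $m$th derivative of $y\mapsto(\sum_ie^{y_i})^\zeta$ is this function times a
linear combination of tensors indexed by the partitions of $\{1,\ldots,m\}$. The
coefficients are bounded in terms of $m$. Each tensor is a product of diagonal
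tensors with entries $e^{y_i}/\sum_le^{y_l}$, and so has norm one. The linear
substitution that defines $F$ has absolute row sums at most $2\nu$. Therefore
\[
\|\nabla^mF\|_1=O(\nu^m)F\qquad(m\le4).
\]
For $u\ge0$ the function $F_u(z)=\E F(z+\sqrt u\,G)$ is convex and obeys the same
bounds. Moreover $\partial_uF_u=\frac12\ip\Sigma{\nabla^2F_u}\ge0$,
$|\partial_u^2F_u|=O(\nu^4)F_u$, and
$F_u(z+y)\le e^{O(\nu\|y\|_\infty)}F_u(z)$.

Take $y=(X-\E X)/\sqrt t$. Since $\nabla^2F_u$ and $\E XX^\top-\mathrm{Cov}(X)$
are positive semidefinite, Taylor's theorem gives
\begin{align*}
\E F_u(z+y)
&\le F_u(z)+\frac1{2t}\ip{\E XX^\top}{\nabla^2F_u(z)}+O(\nu^3t^{-3/2})F_u(z)\\
&\le F_u(z)+\frac1t\partial_uF_u(z)+O(\zeta^3\nu^2/t)F_u(z)\\
&\le\bigl(1+O(\zeta^3\nu^2/t)\bigr)F_{u+1/t}(z).
\end{align*}
Applying this $t$ times yields
$\E F(Z(t))\le e^{O(\zeta^3\nu^2)}\E F(G)\le e^{-\bt+O(\zeta L)}$. Markov's
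inequality finishes the proof.
\end{proof}

We turn to the number of examples, including those used to form $\Sigma$.

\begin{theo}\label{th:time}
For every $\xi\in(0,1)$ there are $\zeta,\gamma_1>0$, depending only on $\eps$
and $\xi$, with the following property. For all $n$ and $\delta$, the algorithm
$\HS(\delta,\zeta)$ is reliable, and on every distribution with
$0<\gamma_0\le\gamma_1$ it satisfies
\[
\Pr\{T>(1+\xi)\,t^*(\gamma_0,\eta)\}\le\eta\quad\text{for all }\eta\in(0,1],
\qquad
\E T\le(1+2\xi)\,t^*(\gamma_0,1).
\]
\end{theo}

\begin{proof}
We choose $\zeta$ first and then $\gamma_1$, so small that $c\ge\zeta^{-3}$. Let
$h_j$ be a best hypothesis. Put $d=\ln(1/\eta)$,
$A=\max\{\Psi(a,b),\sqrt{a+b+c}\}$, $t^*=t^*(\gamma_0,\eta)$ and
\[
\tau=\mu_j^2t^*=2(A+\sqrt d)^2 .
\]
Then $\tau\ge2L$ and $\tau\ge\zeta^{-3}$. Hence
$t_0\le\tau/\zeta^8\le\xi t^*/4$ when $\gamma_1$ is small.

Let $k\ge1$ be the largest index with $t_k\le(1+\xi/2)t^*$. Then
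$\mu_j^2t_k\ge(1+\xi/2)\tau/(1+2\zeta)$. From $(1+\zeta)^k\le2t^*$ we get
$k\le(2/\zeta)(\ln\tau+2e^c)$, and so $\ln k\le c+\zeta\tau$. With
Lemma~\ref{le:psi}(ii) this gives
\[
\max\{M,B_k\}+\sqrt{2d}\le\bigl(1+O(\zeta^{1/4})\bigr)\sqrt\tau<\mu_j\sqrt{t_k}
\]
for small $\zeta$. With probability at least $1-\eta$ we have
$Z_j(t_k)\ge-\sqrt{2d}$. In that case $Y_j>\max\{\theta_j,B_k\}$ in round $k$,
and $T\le t_0+t_k\le(1+\xi)t^*$.

We have shown that $\Pr\{T>(1+\xi)(A+x)^2/(2\gamma_0^2)\}\le e^{-x^2}$ for all
$x\ge0$. Integration gives $\E T\le(1+\xi)(A+1)^2/(2\gamma_0^2)$, which suffices
since $A\ge\zeta^{-3/2}$.
\end{proof}

\subsection{Analysis of the Handicaps}

One step is still missing: after $K$ rounds, the recursion (\ref{eq:rec}) must
be back at or above its starting value.

\begin{theo}\label{th:close}
For every $\Sigma$ and every $j$, we have $\theta_j^{(K)}\ge M$.
\end{theo}

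\begin{proof}
Choose unit vectors $v_i\in\mathbb R^n$ with $\Sigma_{il}=\ip{v_i}{v_l}$. Define
random indices $J_K,\ldots,J_0$ as follows. Start with $J_K=j$. Given $J_{s+1}$,
draw $N_s\in\mathbb R^n$ with density, relative to the standard Gaussian law,
proportional to
\[
\exp\bigl(\kappa_s[\max_i(\ip{v_i}z-\theta_i^{(s)})-r\ip{v_{J_{s+1}}}z]\bigr).
\]
Let $J_s$ be the first index attaining this maximum at $z=N_s$. Computing the
relative entropy of this density and using (\ref{eq:rec}), we find
\[
\E\theta^{(s)}_{J_s}-r\,\E\theta^{(s+1)}_{J_{s+1}}
=\frac{\bt}{\kappa_s}+\E\ip{v_{J_s}-rv_{J_{s+1}}}{N_s}
-\frac{\E\,\D(N_s\mid J_{s+1})}{\kappa_s}.
\]
Take $p_s,\lambda_s,\rho_s$ from Lemma~\ref{le:mult}. Put
$\alpha_s=\alpha_{v_{J_s}}(\lambda_s)$ for $s<K$, and $\alpha_K=1$. Since
$\rho_s\le\lambda_{s+1}$ for $s<K-1$, Theorem~\ref{th:gsv} gives
$\alpha_{v_{J_{s+1}}}(\rho_s)\le\alpha_{s+1}$ for all $s<K$. By
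Lemma~\ref{le:step}, the right side of the last display is therefore at most the
$s$th bracket in (\ref{eq:dual}). Multiply by $r^s$ and sum. The left side
telescopes, and we obtain
\[
M-r^K\theta_j^{(K)}\le\sqrt2\,\Psi(a,\bt)=(1-r^K)M .\qedhere
\]
\end{proof}

The next lemma is the basis for Lemma~\ref{le:step}. Information in Gaussian
noise has recently been used to describe Gaussian maxima up to constant factors;
see~\cite{KC26} and its references. We need a bound that loses no factor. The
device of applying convexity along a rescaled drift is borrowed from
Chen~\cite{Che23}, who used it for moment generating functions.

\begin{lemm}\label{le:key}
Let $V$ be a random unit vector with at most $n$ values, let $\lambda>0$, and
put $\alpha=\alpha_V(\lambda)$. For every $Y$ defined jointly with $V$ and with
$\D(Y)<\infty$,
\[
\E\ip VY-\frac{\D(Y)}\lambda\le\sqrt{2a(1-\alpha^2)}+\frac{\lambda\alpha^2}2 .
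\]
\end{lemm}

\begin{proof}
Let $p_v$ be the density of $N(\lambda v,\mathrm{Id})$, let $q=\E p_V$, and let
$P_v$ be the law of $Y$ given $V=v$. Put
\[
H=\MI(V;Y),\qquad S=\E\,\KL(P_V\|p_V),\qquad
I=\E\,\KL(p_V\|q)=\lambda^2(1-\alpha^2)/2 .
\]
Both $H$ and $I$ are at most $a$. By (\ref{eq:ident}), $S$ is finite and
\begin{equation}\label{eq:HS}
H-S=\lambda\E\ip VY-\D(Y)-\lambda^2/2 .
\end{equation}

We claim that $\sqrt H\le\sqrt S+\sqrt I$. Fix $v$, and let
$f_v(z)=\ln(q/p_v)(\lambda v+z)$. This is the logarithm of a finite sum of
exponentials of affine functions, so it is convex and Lipschitz. Apply
Theorem~\ref{th:foll} to the law of $Y-\lambda v$ given $V=v$, obtaining
$(W,U)$. For $k>0$, convexity gives
\[
(1+k)f_v(W)\le kf_v(W+U)+f_v(W-kU).
\]
Here $\E f_v(W)=-\KL(p_v\|q)$. Since $\E e^{f_v(W)}=1$, we also have
\[
\E f_v(W-kU)\le\D(W-kU)\le k^2\KL(P_v\|p_v).
\]
It follows that
\[
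\KL(P_v\|q)=\KL(P_v\|p_v)-\E f_v(W+U)
\le(1+k)\KL(P_v\|p_v)+(1+1/k)\KL(p_v\|q).
\]
Now $H\le\E\,\KL(P_V\|q)$, so $H\le(1+k)S+(1+1/k)I$. Minimizing over $k$ proves
the claim.

If $H\ge I$, the claim gives $H-S\le2\sqrt{HI}-I\le2\sqrt{aI}-I$. If $H<I$, then
$H-S\le I\le2\sqrt{aI}-I$ as well. Insert this in (\ref{eq:HS}) and divide by
$\lambda$.
\end{proof}

\begin{lemm}\label{le:step}
Let $v_1,\ldots,v_n$ be unit vectors. Let the indices $J,J'$ and the vector $N$
have any joint law with $\E\,\D(N\mid J')<\infty$. For $\kappa,p>0$ put
$\lambda=\kappa(1+rp)$, $\rho=\lambda/p$, $\alpha=\alpha_{v_J}(\lambda)$ and
$\alpha'=\alpha_{v_{J'}}(\rho)$. Then
\[
\E\ip{v_J-rv_{J'}}N-\frac{\E\,\D(N\mid J')}\kappa
\le\sqrt{2a(1-\alpha^2)}
+\frac\kappa2\Bigl((1+rp)\alpha^2+\frac rp\alpha'^2+r^2\Bigr).
\]
\end{lemm}

\begin{proof}
Let $\bar N=\E[N\mid J']$ and $m=\E[v_J\mid J']$. By (\ref{eq:ident}),
\[
D_0:=\E\,\D(N-\bar N\mid J')=\E\,\D(N\mid J')-\E|\bar N|^2/2 .
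\]
Apply Theorem~\ref{th:foll} conditionally on $J'$, and extend the probability
space so that $N-\bar N=W+U$. Then $W$ is standard Gaussian and independent of
$J'$, and $\E[U\mid J']=0$. Write
$C=\sqrt{2a(1-\alpha^2)}+\lambda\alpha^2/2$ and $k=1+rp$. We use
Lemma~\ref{le:key} twice, with $V=v_J$.

First take $Y=W-\rho v_{J'}$. By (\ref{eq:ident}),
$\D(Y)=\rho^2/2-\MI(J';Y)=\rho^2\alpha'^2/2$. Hence
\begin{equation}\label{eq:one}
\E\ip{v_J}W-\rho\,\E\ip m{v_{J'}}\le C+\frac{\rho^2\alpha'^2}{2\lambda}.
\end{equation}
Next take $Y=W+kU+\lambda m$. As $W+kU$ is centered given $J'$, we have
$\D(Y)\le\E\,\D(Y\mid J')\le k^2D_0+\lambda^2\E|m|^2/2$. Hence
\begin{equation}\label{eq:two}
\E\ip{v_J}{W+kU}+\frac\lambda2\E|m|^2\le C+\frac{k^2D_0}\lambda .
\end{equation}
Add $rp/k$ times (\ref{eq:one}) to $1/k$ times (\ref{eq:two}). Since
$\lambda=\kappa k$, the result is
\[
\E\ip{v_J}{N-\bar N}+\frac\kappa2\E|m-rv_{J'}|^2-\frac{D_0}\kappa
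\le C+\frac\kappa2\Bigl(\frac rp\alpha'^2+r^2\Bigr).
\]
To conclude, observe that
\begin{align*}
\E\ip{v_J-rv_{J'}}N&=\E\ip{v_J}{N-\bar N}+\E\ip{m-rv_{J'}}{\bar N}\\
&\le\E\ip{v_J}{N-\bar N}+\frac\kappa2\E|m-rv_{J'}|^2+\frac{\E|\bar N|^2}{2\kappa}.
\qedhere
\end{align*}
\end{proof}

\begin{lemm}\label{le:mult}
There are $\kappa_s\in(0,(2\bt)^{1/2}/r]$ and $p_s>0$, $0\le s<K$, with the
following two properties. First, the numbers $\lambda_s=\kappa_s(1+rp_s)$ and
$\rho_s=\lambda_s/p_s$ satisfy $\rho_s\le\lambda_{s+1}$ for $s<K-1$. Second, for
all $\alpha_0,\ldots,\alpha_{K-1}\in[0,1]$ and $\alpha_K=1$,
\begin{multline}\label{eq:dual}
\sum_{s<K}r^s\Bigl[\frac{\bt}{\kappa_s}+\sqrt{2a(1-\alpha_s^2)}
+\frac{\kappa_s}2\Bigl((1+rp_s)\alpha_s^2+\frac r{p_s}\alpha_{s+1}^2+r^2\Bigr)\Bigr]\\
\le\sqrt2\,\Psi(a,\bt).
\end{multline}
\end{lemm}

\begin{proof}
We construct a monotone solution of the optimality conditions for a truncation
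of (\ref{eq:psi}). Let $w=\sqrt{2a}$, and let $\arg$ denote the angle of a
nonzero vector in the closed first quadrant. Given
$\pi/2\ge\phi_0\ge\cdots\ge\phi_{K-1}\ge0$, define in turn
\begin{align*}
(u_s,x_s)&=(2\bt)^{1/2}(\cos\phi_s,\sin\phi_s),\\
\omega_s&=\arg(u_s+u_{s-1},\,w+x_{s-1})\quad(1\le s<K),\qquad\omega_K=0,\\
\omega_0&=\max\{\arg(u_0,w),\,\omega_1\},\\
(\alpha_s^*,\beta_s^*)&=(\cos\omega_s,\sin\omega_s),\\
\phi_s'&=\arg(\alpha_s^*+r\alpha_{s+1}^*,\,r\beta_{s+1}^*)\quad(0\le s<K).
\end{align*}
The sequence $\omega$ is nonincreasing, and hence so is $\phi'$. Thus
$\phi\mapsto\phi'$ maps a compact convex set continuously into itself. By
Brouwer's theorem we may assume $\phi'=\phi$.

We have $u_{K-1}>0$, since $\phi_{K-1}=0$. For $s\ge1$, $u_s>0$ implies
$\alpha_s^*>0$, which implies $u_{s-1}>0$. So all $u_s$ are positive. If
$K\ge2$, then $\phi_0\le\omega_1$ gives $x_0\le u_0\tan\omega_1$. Together with
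$w+x_0=(u_0+u_1)\tan\omega_1$, this gives
$w\ge u_1\tan\omega_1\ge u_0\tan\omega_1$. Hence $\omega_0=\arg(u_0,w)$, which is
also true for $K=1$. With $u_{-1}=x_{-1}=0$ we therefore have
$\alpha_s^*,\beta_s^*>0$ and
\begin{equation}\label{eq:foc}
\frac{u_s+u_{s-1}}{\alpha_s^*}=\frac{w+x_{s-1}}{\beta_s^*}\qquad(0\le s<K).
\end{equation}

Let $\ell_s=(\alpha_s^{*2}+2r\alpha_s^*\alpha_{s+1}^*+r^2)^{1/2}\ge r$. Choose
$\kappa_s=(2\bt)^{1/2}/\ell_s$ and $p_s=\alpha^*_{s+1}/\alpha^*_s$. Then
$u_s=\kappa_s(\alpha_s^*+r\alpha_{s+1}^*)$ and $x_s=\kappa_sr\beta_{s+1}^*$. It
follows that $\lambda_s=u_s/\alpha_s^*$ and $\rho_s=u_s/\alpha_{s+1}^*$. As
$u_s\le u_{s+1}$, the first property holds.

For the second, put $\beta_s=(1-\alpha_s^2)^{1/2}$. For $1\le s<K$ we have
$\kappa_{s-1}/p_{s-1}=u_{s-1}/\alpha_s^*-x_{s-1}/\beta_s^*$. Using
(\ref{eq:foc}), we see that the left side of (\ref{eq:dual}) is a constant plus
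\[
\sum_{s<K}r^s\Bigl(w\beta_s-\frac{w\beta_s^2}{2\beta_s^*}\Bigr).
\]
It is thus largest at $\beta_s=\beta_s^*$. There it equals
$\sum_{s<K}r^s(w\beta_s^*+(2\bt)^{1/2}\ell_s)$, which is at most
$\sqrt2\,\Psi(a,\bt)$.
\end{proof}

\section{Theoretical Evaluation of the Algorithm}

We now show that no algorithm improves on Theorem~\ref{th:time} to first order.
We then compare the bound with earlier ones and apply the method to batch
selection.

\subsection{The Tightness of the Bound}

\begin{theo}\label{th:lower}
For every $\xi\in(0,1)$ there is $\gamma_1>0$, depending only on $\eps$ and
$\xi$, such that the following holds for all $0<\gamma\le\gamma_1$, all $n\ge2$,
all $\delta,\eta\in(0,1/4]$, and every reliable algorithm.
\begin{itemize}
\item[(i)] Some distribution with $\gamma_0\in[\gamma^2,\gamma]$ has
$\Pr\{T>(1-\xi)t^*(\gamma_0,\eta)\}>\eta$.
\item[(ii)] Some distribution with $\gamma_0\in[\gamma^2,\gamma]$ has
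$\Pr\{T>(1-\xi)t^*(\gamma_0,1)\}\ge1-2\delta-\xi$.
\end{itemize}
If $\Psi(a,b)^2\ge a+b+\ln\ln(1/\gamma)$, one can take $\gamma_0=\gamma$ in both
parts.
\end{theo}

Part (ii) shows that the bound on $\E T$ in Theorem~\ref{th:time} is also sharp
when $\delta\to0$.

We argue along sequences of parameters, passing to subsequences freely. We may
assume that each of $a$ and $b$ is bounded or tends to infinity, and that
$a/(a+b)$ converges. Fix a small constant $\sigma>0$. Put
$w_a=(1-\sigma)\sqrt{2a}$ if $a\to\infty$, and $w_a=0$ otherwise. Define $w_b$
from $b$ in the same way. We write $P^t$ for the law of $\lfloor t\rfloor$
independent draws from $P$, together with the algorithm's random bits. Recall
that the relative entropy between signs of means $m$ and $m+x$ is
$(1+o(1))x^2/(2(1-m^2))$ when $x\to0$ and $|m|$ stays away from 1. Two lemmas
prepare the proof.

\begin{lemm}\label{le:change}
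Suppose that $dQ/dP\to1$ uniformly, that $V\to\infty$, and that
$t\,\KL(P\|Q)\le(1+o(1))V$. Then $dP^t/dQ^t\le e^{(1+o(1))V}$ with
$P^t$-probability $1-o(1)$. Consequently every event $E$ satisfies
\[
Q^t(E)\ge e^{-(1+o(1))V}\bigl(P^t(E)-o(1)\bigr).
\]
\end{lemm}

\begin{proof}
With $f=dQ/dP-1$ we have $\KL(P\|Q)=(1+o(1))\E_Pf^2/2$ and
$\E_P\ln^2(1+f)=(1+o(1))\E_Pf^2$. So $\ln(dP^t/dQ^t)$ has mean at most
$(1+o(1))V$ and variance $O(V)$. Apply Chebyshev's inequality.
\end{proof}

For the second lemma, divide the hypotheses as evenly as possible into groups
indexed by a fixed finite set $\Gamma$, with $|\Gamma|\le n$. Each group $g$ has
a constant $\alpha_g\in[0,1)$, a sign $e_g$, and a \emph{rival} group $g'$ with
$e_{g'}=-e_g$. Put
\[
\beta_g=(1-\alpha_g^2)^{1/2},\qquad
\ell_g=(\alpha_g^2+2r\alpha_g\alpha_{g'}+r^2)^{1/2},\qquad
R_g=\beta_gw_a+\ell_gw_b .
\]

\begin{lemm}\label{le:groups}
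Suppose $(a+b)/t\to0$. Let $y_g=O(\sqrt{a+b})$ be positive numbers with
$y_g-ry_{g'}<R_g$ for all $g$. Then for every reliable algorithm there is a
distribution with $\sqrt t\max_i\mu_i=\max_gy_g$ under which
$\Pr\{T\le t\}\le|\Gamma|\delta+o(1)$.
\end{lemm}

\begin{proof}
We define laws of $(X_0,X)$, where $X_0$ is a sign hidden from the algorithm.
Under $P$, the sign $X_0$ is uniform. Given $X_0$, the $X_i$ are independent,
and for $i$ in group $g$ the mean of $X_i$ is
\[
e_g\alpha_gX_0+(y_g-\beta_gw_a)/\sqrt t .
\]
For $j$ in group $g$, obtain $P_j$ from $P$ by adding $\beta_gw_a/\sqrt t$ to the
conditional mean of $X_j$. Let $\bar P_g$ be the average of $P_j^t$ over the
members $j$ of $g$.

We first show that $\bar P_g$ is within $o(1)$ of $P^t$ in total variation. This
is trivial if $w_a=0$. Otherwise let $L_j=dP_j^t/dP^t$. Under $P^t$, given all
the hidden signs, the $L_j$ are independent with mean one. Since
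$t\,\KL(P_j\|P)=(1+o(1))(1-\sigma)^2a$, Lemma~\ref{le:change} gives
\[
\E_{P^t}\bigl[L_j\mathbf 1\{L_j>n^{1-\sigma}\}\bigr]
=P_j^t\{L_j>n^{1-\sigma}\}=o(1).
\]
The average of $L_j\mathbf 1\{L_j\le n^{1-\sigma}\}$ over the group has
conditional variance at most $n^{1-\sigma}/\lfloor n/|\Gamma|\rfloor=o(1)$. So
the average of the $L_j$ tends to 1 in $L^1(P^t)$, as required.

Let $E_g$ be the event that $T\le t$ and the output lies in $g$. Take $j$ in the
rival group $g'$, and put
\[
(u,x)=w_b\,(\alpha_g+r\alpha_{g'},\ r\beta_{g'})/\ell_g,
\qquad\text{so that }u^2+x^2=w_b^2 .
\]
Obtain $Q$ from $P_j$ by giving $X_0$ the mean $e_{g'}u/\sqrt t$ and adding a
further $\beta_{g'}x/\sqrt t$ to the conditional mean of $X_j$. Under $Q$, for
every $i$ in $g$,
\[
\sqrt t\,\mu_j=y_{g'}+\alpha_{g'}u+\beta_{g'}x>0,\qquad
\sqrt t\,\mu_i=y_g-\beta_gw_a-\alpha_gu .
\]
Therefore
\begin{equation}\label{eq:gap}
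\sqrt t\,(r\mu_j-\mu_i)=ry_{g'}-y_g+R_g>0 .
\end{equation}
So the whole group $g$ is bad under $Q$, and $Q^t(E_g)\le\delta$.

If $w_b=0$, then $Q=P_j$. Otherwise $t\,\KL(P_j\|Q)=(1+o(1))(1-\sigma)^2b$, and
Lemma~\ref{le:change} gives $P_j^t(E_g)=o(1)$. In either case, averaging over $j$
gives $P^t(E_g)\le\bar P_{g'}(E_g)+o(1)\le\delta+o(1)$. Summing over $g$, we get
$P^t\{T\le t\}\le|\Gamma|\delta+o(1)$. The same bound holds under $\bar P_g$ for
a group with the largest $y_g$, and hence under $P_j^t$ for some $j$ in that
group. This $P_j$ has the required largest mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose there is a sequence of counterexamples with $\gamma\to0$. Take $\sigma$
small in terms of $\xi$. In this proof let $c=\ln\ln(1/\gamma)$, which is within
$\ln2$ of $\ln\ln(1/\gamma_0)$ for $\gamma_0\in[\gamma^2,\gamma]$. Put
\[
\Lambda=a+b+c\to\infty,\qquad
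z=(1-\sigma)^3\sqrt2\max\{\Psi(a,b),\sqrt\Lambda\}.
\]
For part (i), we may assume that $d=\ln(1/\eta)$ is bounded or tends to
infinity. Put $z'=(1-\sigma)\sqrt{2d}$ if $d\to\infty$, and $z'=0$ if not. For
part (ii), put $z'=0$.

\medskip\noindent
\emph{Claim.} For all late terms of the sequence there is
$\mu\in[2\gamma^2,2\gamma]$ with the following property. If $t=(z+z')^2/\mu^2$,
then some distribution $P$ with largest mean $z/\sqrt t$ has
$P^t\{T\le t\}\le2\delta+2\sigma$. If $\Psi^2\ge\Lambda$, one can take
$\mu=2\gamma$.

\medskip
The claim leads to a contradiction as follows. Let $h_j$ be best under $P$. Form
$Q$ by raising the mean of $X_j$ by $z'/\sqrt t$, to $\mu$, and keeping the
conditional law of the other coordinates given $X_j$. No other mean rises by
more than $z'/\sqrt t$, so $Q$ has $\gamma_0=\mu/2$. Moreover
$t\ge((1-\sigma)^6-o(1))\,t^*$, where $t^*$ is the quantity in the part under
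consideration. If $z'=0$, then $Q=P$ and
$Q^t\{T>t\}\ge1-2\delta-2\sigma>1/4$. If $z'>0$, then
$t\,\KL(P\|Q)=(1+o(1))(1-\sigma)^2d$, and Lemma~\ref{le:change} gives
$Q^t\{T>t\}>\eta$. So the late terms are not counterexamples. It remains to
prove the claim, and we may assume that one of the next two cases holds
throughout the sequence.

\medskip\noindent
\emph{Case 1: $\Psi^2\ge\Lambda$.} Then $a+b\to\infty$. Take $\mu=2\gamma$, so
that $(a+b)/t\to0$. We construct data for Lemma~\ref{le:groups} with
$\max_gy_g\ge z$ and $|\Gamma|\delta\le2\delta+o(1)$. This is enough. Since
$R_g>0$, the hypotheses of that lemma survive when all $y_g$ are scaled down to
make $\max_gy_g=z$.

Suppose first that $a,b\to\infty$. Since $a/(a+b)$ converges, there are a fixed
$m\ge1$ and fixed $\alpha_0,\ldots,\alpha_m\in[0,1)$ for which the first $m$
terms of (\ref{eq:psi}) eventually sum to at least $(1-\sigma)\Psi$. Use groups
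$0,\ldots,m$ with alternating signs. The rival of $g<m$ is $g+1$, and the rival
of $m$ is $m-1$. Set
\[
y_g=(1-\sigma)\sum_{s=g}^mr^{s-g}R_s .
\]
Then $y_g-ry_{g'}\le(1-\sigma)R_g$ and $y_0\ge z$. Also $|\Gamma|\delta\to0$.

Suppose next that $a$ or $b$ is bounded. Use two mutual rivals with a common
$\alpha$, and put $y_g=(1-\sigma)R_g/\eps$. If $b$ is bounded, then
$\eps\Psi=(1+o(1))\sqrt a$ and we take $\alpha=0$. If $a$ is bounded, then
$\eps\Psi=(1+o(1))(1+r)\sqrt b$ and we take $\alpha$ close to 1. In both cases
$y_g\ge z$ eventually.

\medskip\noindent
\emph{Case 2: $\Psi^2<\Lambda$.} We use the classical argument over many
scales (compare~\cite{Far64}), mixing also over the $n$ hypotheses. By
Lemma~\ref{le:psi}(i), $a+b<\eps^2\Lambda$, so $\Lambda=O(c)$. Let
$m=\lfloor\ln(1/\gamma)/\ln\Lambda\rfloor$; then $\ln m=c-o(\Lambda)$. For
$0\le k\le m$, let $s_k$ be the value of $t$ that corresponds to
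$\mu=2\gamma\Lambda^{-k}$. Let $P_0$ be uniform on $\{-1,1\}^n$. Let $P_{j,k}$
have independent coordinates, with mean $z/\sqrt{s_k}$ in coordinate $j$ and
mean zero elsewhere. We use the same symbols for the laws of whole runs.

Give $X_1$ alone a positive mean and let this mean tend to zero. Reliability
shows that, under $P_0$, the algorithm outputs a hypothesis other than $h_1$ by
any fixed time with probability at most $\delta$. The same holds for $h_2$.
Hence $P_0\{T<\infty\}\le2\delta$.

If the claim fails, then $P_{j,k}\{T\le s_k\}>2\delta+2\sigma$ for all $j$ and
$1\le k\le m$. Since $s_{k-1}\KL(P_{j,k}\|P_0)=O(1/\Lambda)$, Pinsker's
inequality gives $P_{j,k}\{T\le s_{k-1}\}\le2\delta+o(1)$. So the event
$E_k=\{s_{k-1}<T\le s_k\}$ has $P_{j,k}(E_k)\ge2\sigma-o(1)$, uniformly in $j$
and $k$.

Fix $k$, and let $L_i$ be the likelihood ratio of $P_{i,k}$ to $P_0$ on the first
$\lfloor s_k\rfloor$ patterns. Under $P_{j,k}$, Lemma~\ref{le:change} gives
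$L_j\le e^{(1-\sigma)\Lambda}$ with probability $1-o(1)$. Under the same law,
$n^{-1}\sum_{i\ne j}L_i$ has mean at most one. Thus, with probability at least
$1-\sigma-o(1)$,
\[
n^{-1}\sum_iL_i\le C:=e^{(1-\sigma)\Lambda-a}+1/\sigma .
\]
The left side is the likelihood ratio of the mixture $n^{-1}\sum_jP_{j,k}$.
Therefore $P_0(E_k)\ge(\sigma-o(1))/C$. The events $E_k$ are disjoint, so
$2\delta\ge m(\sigma-o(1))/C$. This says that $C\ge e^{\Lambda-a-o(\Lambda)}$,
which contradicts the definition of $C$ because
$\Lambda-a\ge(1-\eps^2)\Lambda$.
\end{proof}

\subsection{Comparison with Earlier Bounds}

Take $\eps=1/2$ and suppose $c\le3(a+b)$, so that the maximum in
(\ref{eq:tstar}) equals $\Psi$. The first two entries below are the bounds
stated in~\cite{DGW98}, with the usual Hoeffding constant 2. The third follows
from Lemma~\ref{le:psi}(i), up to a factor $1+o(1)$.
\begin{itemize}
\item Constrained Selection, given a lower bound $\gamma\le\gamma_0$:
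$6\ln(2n/\delta)/(\gamma\gamma_0)$ examples on average.
\item Adaptive Selection: $32\ln(3n/\delta)/\gamma_0^2$ examples with probability
$1-\delta$.
\item Handicap Selection: between 2 and $9/2$ times $\ln(n/\delta)/\gamma_0^2$
for the bound on the average, and between 2 and 8 times
$\ln(n/\delta)/\gamma_0^2$ with probability $1-\delta$.
\end{itemize}
For $a\ge24b$ the two sides of Lemma~\ref{le:psi}(iii) agree, and
$\Psi=2\sqrt a+\sqrt b$. This gives the example in the introduction. If instead
$n$ and $\delta$ are fixed and $\gamma_0\to0$, then $t^*\sim c/(2\gamma_0^2)$. By
Theorem~\ref{th:lower}, no reliable algorithm then meets the bound stated for
Adaptive Selection for all $\gamma_0$.

One could also run our algorithm with all handicaps equal to
$\sqrt2\,((a+\bt)^{1/2}+r\bt^{1/2})/\eps$. Then (\ref{eq:star}) follows directly
from Theorem~\ref{th:hoef} and the union bound. By Lemma~\ref{le:psi}(i), the
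resulting first-order bound is strictly worse than ours whenever $a/b$ tends to
a positive finite limit and $c=o(a+b)$.

\subsection{Batch Selection}

Let $m(n,\delta,\Delta)$ be the least sample size for which some rule, on every
distribution, returns with probability at least $1-\delta$ a hypothesis whose
accuracy is within $\Delta$ of the best.

\begin{theo}\label{th:batch}
As $\Delta\to0$ and $n/\delta\to\infty$, with $n\ge2$ and $\delta\le1/4$,
\[
m(n,\delta,\Delta)=(1+o(1))\,\frac{\Phi^2}{2\Delta^2},\qquad
\Phi^2=\begin{cases}
4b+4a/3&\text{if }a\le9b,\\
(\sqrt a+\sqrt b)^2&\text{if }a\ge9b.
\end{cases}
\]
\end{theo}

\begin{proof}
Note that $\Phi=\max_\alpha(\sqrt{a(1-\alpha^2)}+\sqrt{b(3\alpha^2+1)})$. So
$\Phi\ge\sqrt{a+b}$, and $\eps\Psi\le\Phi$ for every $\eps$ by
Lemma~\ref{le:psi}(iii).

For the upper bound, fix $\xi>0$. Compute handicaps from $t_0$ patterns, draw
$t\ge t_0$ more, and output an $h_i$ maximizing $Y_i-\theta_i$. Let $h_j$ be
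best. Lemma~\ref{le:transfer} makes no assumption on the means. So, as in the
proof of Theorem~\ref{th:rel}, with probability at least $1-\delta$ the vector
$Z=Z(t)$ satisfies (\ref{eq:star}) and $Z_j\ge-(2\bt)^{1/2}$. Then
\[
\sqrt t\,(\mu_j-\mu_i)\le(Z_i-\theta_i)-(Z_j-\theta_j)\le\eps(\theta_j-Z_j)
\le\eps M+\eps(2\bt)^{1/2}.
\]
Choose $\eps$ small and then $\zeta$ small. Once $a+b\ge\zeta^{-2}$, the right
side is at most $(1+\xi)\sqrt2\,\Phi$. Hence
$t=\lceil(1+\xi)^2\Phi^2/(2\Delta^2)\rceil$ gives $\mu_j-\mu_i\le2\Delta$.
Finally, $t_0=o(t)$ as $\Delta\to0$.

For the lower bound, suppose a valid rule uses at most
$t=(1-\sigma)^5\Phi^2/(2\Delta^2)$ examples along some sequence. Use the
construction of Lemma~\ref{le:groups} with $r=1$, two mutual rivals, and
$y_g=0$. Take a common $\alpha<1$ for which eventually
$R_g\ge(1-\sigma)^2\sqrt2\,\Phi$. By (\ref{eq:gap}), under $Q$ every member $i$
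of $g$ has $\mu_j-\mu_i=R_g/\sqrt t>2\Delta$. So $Q^t(E_g)\le\delta$ again. The
rest of that proof gives $1=P^t\{T\le t\}\le2\delta+o(1)$, a contradiction.
\end{proof}

The last result shows that the handicaps are needed here: a better analysis of
the usual rule would not give Theorem~\ref{th:batch}.

\begin{theo}\label{th:erm}
Fix $q\in(0,1)$. Let $\Delta\to0$ and $a,b\to\infty$, with $a/b$ tending to a
positive finite limit. Consider the rule that returns a hypothesis with the most
correct predictions on $t=\lfloor q(\sqrt{a+b}+\sqrt b)^2/(2\Delta^2)\rfloor$
examples. Eventually there is a distribution on which this rule misses the best
accuracy by more than $\Delta$ with probability greater than $\delta$.
\end{theo}

\begin{proof}
Choose $\sigma$ with $(1-\sigma)^4>q$. Let $\alpha^2=\lim b/(a+b)$,
$\beta^2=1-\alpha^2$ and $y=(1-\sigma)^2\sqrt2\,(\sqrt{a+b}+\sqrt b)$. Let $X_0$
be a uniform sign and $X_1=-X_0$. Given $X_0$, let the other coordinates be
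independent with mean $\alpha X_0-y/\sqrt t$. Since $y/\sqrt t>2\Delta$, only
$h_1$ is acceptable.

Now give $X_0$ the mean $w_b/\sqrt t$, and add $\beta w_a/\sqrt t$ to the
conditional mean of one $X_j$, $j\ge2$. The sum of $X_j-X_1$ over the sample,
divided by $\sqrt t$, has variance at most 4 and mean
$(1+\alpha)w_b+\beta w_a-y\to\infty$. So the rule avoids $h_1$ with probability
$1-o(1)$. Average over $j$. The total variation argument of
Lemma~\ref{le:groups}, which is conditional on the hidden signs, shows that the
same holds when no $X_j$ is changed. By Lemma~\ref{le:change}, removing the bias
of $X_0$ leaves a probability of at least $e^{-(1+o(1))(1-\sigma)^2b}>\delta$.
\end{proof}

For instance, when $n=\delta^{-3}$, the optimal sample size is
$(4+o(1))\,b/\Delta^2$. The empirically best hypothesis fails with
$Cb/\Delta^2$ examples for every fixed $C\in(0,9/2)$.

\end{document}
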